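# Convergence of Open Paracontractive Operators via a Weighted Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open operator updates a vector whose components may arrive and depart at every step. The main theorem of Deplano, Bastianello, Franceschelli, and Johansson states that, in the paracontractive case, the iterates track the moving sets of fixed points linearly and within a radius $(B+H)/(1-\theta)$. This article proves the theorem with one weighted projection and one Euclidean triangle inequality, and replaces $B+H$ by $\max\{B,H\}$. As in the original framework, projections onto the sets of fixed points are single-valued. An example shows that the statement is false without this property. The proof avoids a distance identity that the original argument needs and that holds only for product sets. The consequences for Open ADMM are also examined.

*Index Terms:* open operators, open multi-agent systems, paracontractions, projections, ADMM.

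## I. Introduction

Vehicles enter and exit a platoon, sensors fail and are replaced, and devices take part in a learning task only while they have power. In each case the state changes dimension while an algorithm is running. A convergence guarantee must therefore bound the distance from a moving target, on a scale that does not depend on the size of the network.

For a fixed dimension, the tracking of moving fixed points is studied in [2], [3]. Franceschelli and Frasca [4] treated open systems ruled by contractions, whose target at each step is a single point. Paracontractive open systems were considered in [5], and normalized errors have recently been used for optimization over directed graphs [6]. The result of interest here is Theorem 1 of Deplano, Bastianello, Franceschelli, and Johansson [1], which extends the radius obtained in [4] from points to sets. All numbering and comments below refer to the arXiv version of [1].

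Sets bring a difficulty that points do not. The remaining components may be close to one point of the target and the arriving components close to another, whereas the theorem needs one point that is close to both. The argument in [1] passes over this by splitting the squared distance into a remaining part and an arriving part. That identity characterizes product sets (Section II-D).

The **first contribution** of this article is a direct proof of [1, Theorem 1], with the same rate and a radius smaller by up to a factor of two (Table I). The required point is obtained by projecting with a large weight on the arriving components. The proof needs no auxiliary lemma, no splitting identity, and no triangle inequality for the shadow distance. On product sets even the weight is unnecessary. The comparison with an old fixed point and the normalized recursion come from [4] and [1], and the weight is the classical quadratic penalty [7]. The new observation is that the bounded-variation hypothesis controls the weighted projection uniformly in the weight.

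**Table I.** Comparison of convergence proofs for open iterations.

| Reference | Targets covered by the argument | Main step | Radius |
|---|---|---|---|
| Franceschelli and Frasca [4] | Points | Splitting the norm | $\frac{B+H}{1-\theta}$ |
| Deplano *et al.* [1] | Product sets | Splitting the distance, then the shadow triangle inequality | $\frac{B+H}{1-\theta}$ |
| **This work** | Convex sets and product sets | One weighted projection | $\frac{\max\{B,H\}}{1-\theta}$ |

The **second contribution** concerns the scope of the theorem. In [1, Section II-B], projections are taken to be single-valued. This is presented there as a general fact, but it amounts to the target sets being closed and convex. We state it explicitly and show that the theorem fails for arbitrary closed sets.

As a **third contribution**, we bound the distance of the Open ADMM iterates from the sets displayed in [1, Lemma 1], by an explicit comparison point that replaces the two lemmas of [1]. These sets can be larger than the sets of fixed points. A two-agent example shows that [1, Theorems 2 and 3] do not hold as stated.

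*Structure of the article:* Section II contains the definitions, the main theorem with its proof, and the examples that delimit it. Section III treats Open ADMM, and Section IV concludes.

## II. Open Operators: Tracking Sets of Varying Dimension

For a finite set of labels $\mathcal I$, let $\mathbb R^{\mathcal I}$ be the Euclidean space of vectors indexed by $\mathcal I$. Vectors with disjoint labels are stacked as $[v;w]$, and a vector with no labels has norm zero.

The proof uses one standard fact [8, Theorem 3.16]. If $\mathcal X$ is closed and convex, then $u\in\mathcal X$ is the nearest point of $\mathcal X$ to $v$ whenever

$$
\langle v-u,\,w-u\rangle\le 0\qquad\text{for all } w\in\mathcal X. \tag{1}
$$

Indeed, expanding the square gives $\|v-w\|^2\ge\|v-u\|^2+\|w-u\|^2$.

### A. Open iterations and their targets

The definitions in this subsection and the next are those of [1]. Let $\mathcal I_0,\mathcal I_1,\dots$ be nonempty finite sets of labels. At step $k\ge1$, the *remaining* and *arriving* labels are

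$$
\mathcal R_k=\mathcal I_k\cap\mathcal I_{k-1},\qquad \mathcal A_k=\mathcal I_k\setminus\mathcal I_{k-1}.
$$

When $k$ is fixed, $v^{\mathrm R}$ and $v^{\mathrm A}$ denote the restrictions of a vector $v$ to these labels.

**Definition 1 (Open iteration and sets of interest).** Given operators $\mathsf F_k:\mathbb R^{\mathcal I_{k-1}}\to\mathbb R^{\mathcal I_{k-1}}$ and arrival values $x_k^{\mathrm A}\in\mathbb R^{\mathcal A_k}$, the open iteration from $x_0\in\mathbb R^{\mathcal I_0}$ is

$$
x_k=\big[\mathsf F_k(x_{k-1})^{\mathrm R};\,x_k^{\mathrm A}\big]\in\mathbb R^{\mathcal I_k}. \tag{2}
$$

Its *sets of interest* are $\hat{\mathcal X}_k=\{x\in\mathbb R^{\mathcal I_k}:\mathsf F_{k+1}(x)=x\}$.

### B. Distances and projections across dimensions

**Definition 2 (Open and shadow distances).** The *open distance* $d(x,y)$ is the Euclidean distance between the restrictions of $x$ and $y$ to their common labels. Distances to and between sets are the corresponding infima, and $\operatorname{proj}(z,\mathcal X)$ is the set of points of $\mathcal X$ nearest to $z$. The *shadow distance* between $\mathcal X\subseteq\mathbb R^{\mathcal I}$ and $\mathcal Y\subseteq\mathbb R^{\mathcal J}$ is

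$$
d_{\mathrm{SH}}(\mathcal X,\mathcal Y)=\sup_{z\in\mathbb R^{\mathcal I\cup\mathcal J}} d\big(\operatorname{proj}(z,\mathcal X),\operatorname{proj}(z,\mathcal Y)\big).
$$

**Convention (Single-valued projections).** As in [1, Section II-B], $\operatorname{proj}(z,\hat{\mathcal X}_k)$ is a single point whenever the labels of $z$ include $\mathcal I_k$. Equivalently, each $\hat{\mathcal X}_k$ is nonempty, closed, and convex.

The equivalence is the Bunt–Motzkin theorem: every point of a Euclidean space has exactly one nearest point in a given set if and only if that set is nonempty, closed, and convex (see [9]). It serves only to translate the convention. The convention holds automatically for every nonexpansive or quasinonexpansive operator with a fixed point [8, Chapter 4].

### C. The convergence theorem

We measure the error by

$$
e_k=\frac{d(x_k,\hat{\mathcal X}_k)}{\sqrt{|\mathcal I_k|}}.
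$$

Hypotheses (a)–(d) below are those of [1, Theorem 1]. Denominators are cleared so that $\mathcal R_k$ or $\mathcal A_k$ may be empty, and $\beta=1$ is also allowed.

**Theorem 1.** *Consider the iteration (2) under the above convention. Let $0<\gamma<\beta\le1$ and $B,H\ge0$ be such that, for all $k\ge1$:*

- *(a) paracontractivity: $d(\mathsf F_k(x),\hat{\mathcal X}_{k-1})\le\gamma\, d(x,\hat{\mathcal X}_{k-1})$ for all $x\in\mathbb R^{\mathcal I_{k-1}}$;*
- *(b) bounded variation: $d_{\mathrm{SH}}(\hat{\mathcal X}_k,\hat{\mathcal X}_{k-1})\le B\sqrt{|\mathcal R_k|}$;*
- *(c) bounded arrivals: $d(x_k^{\mathrm A},\hat{\mathcal X}_k)\le H\sqrt{|\mathcal A_k|}$;*
- *(d) bounded departures: $\sqrt{|\mathcal I_k|}\ge\beta\sqrt{|\mathcal I_{k-1}|}$.*

*Then, with $\theta=\gamma/\beta$ and $C=\max\{B,H\}\le B+H$,*

$$
e_k\le\theta^k e_0+\frac{1-\theta^k}{1-\theta}\,C\qquad\text{for all }k\ge0. \tag{3}
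$$

*In particular, $\limsup_{k\to\infty}e_k\le C/(1-\theta)$.*

*Proof.* Fix $k\ge1$ and let $q=\operatorname{proj}(\mathsf F_k(x_{k-1}),\hat{\mathcal X}_{k-1})$. For $s>0$, let $u_s$ minimize the coercive quadratic

$$
J_s(u)=\|u^{\mathrm R}-q^{\mathrm R}\|^2+s\,\|u^{\mathrm A}-x_k^{\mathrm A}\|^2
$$

over the closed convex set $\hat{\mathcal X}_k$. Then $\langle\nabla J_s(u_s),w-u_s\rangle\ge0$ for all $w\in\hat{\mathcal X}_k$. By (1), $u_s$ is therefore the ordinary projection onto $\hat{\mathcal X}_k$ of

$$
u_s-\tfrac12\nabla J_s(u_s)=[q^{\mathrm R};t_s],\qquad t_s=u_s^{\mathrm A}+s\,(x_k^{\mathrm A}-u_s^{\mathrm A}).
$$

The point $[q;t_s]\in\mathbb R^{\mathcal I_{k-1}\cup\mathcal I_k}$ thus projects to $q$ on $\hat{\mathcal X}_{k-1}$ and to $u_s$ on $\hat{\mathcal X}_k$. By (b),

$$
\|u_s^{\mathrm R}-q^{\mathrm R}\|^2\le B^2|\mathcal R_k|\qquad\text{for every } s>0. \tag{4}
$$

Next, divide $J_s(u_s)\le J_s(w)$ by $s$, let $s\to\infty$, and take the infimum over $w\in\hat{\mathcal X}_k$. By (c),

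$$
\limsup_{s\to\infty}\|u_s^{\mathrm A}-x_k^{\mathrm A}\|^2\le H^2|\mathcal A_k|. \tag{5}
$$

The triangle inequality through the point $[q^{\mathrm R};x_k^{\mathrm A}]$ now gives

$$
\begin{aligned}
d(x_k,\hat{\mathcal X}_k)
&\le\|x_k^{\mathrm R}-q^{\mathrm R}\|+\limsup_{s\to\infty}\big\|[q^{\mathrm R};x_k^{\mathrm A}]-u_s\big\|\\
&\overset{(i)}{\le}\|\mathsf F_k(x_{k-1})-q\|+\sqrt{B^2|\mathcal R_k|+H^2|\mathcal A_k|}\\
&\overset{(ii)}{\le}\gamma\,d(x_{k-1},\hat{\mathcal X}_{k-1})+C\sqrt{|\mathcal I_k|},
\end{aligned}
$$

where $(i)$ uses (2), (4), and (5), and $(ii)$ uses (a) and $|\mathcal R_k|+|\mathcal A_k|=|\mathcal I_k|$. Dividing by $\sqrt{|\mathcal I_k|}$ and using (d) yields $e_k\le\theta e_{k-1}+C$. The bound (3) follows by induction. ∎

**Remark 1 (Product sets).** Suppose the sets of interest are only nonempty and closed, and let $q$ be any nearest point. At a step where $\hat{\mathcal X}_k=\mathcal U\times\mathcal W$, with $\mathcal U\subseteq\mathbb R^{\mathcal R_k}$ and $\mathcal W\subseteq\mathbb R^{\mathcal A_k}$, neither convexity nor the weight is needed. Every $u\in\operatorname{proj}([q;x_k^{\mathrm A}],\hat{\mathcal X}_k)$ satisfies

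$$
\|u^{\mathrm R}-q^{\mathrm R}\|=d(q^{\mathrm R},\mathcal U),\qquad \|u^{\mathrm A}-x_k^{\mathrm A}\|=d(x_k^{\mathrm A},\mathcal W),
$$

so (b) and (c) give (4) and (5) directly with $u_s=u$. Hence (3) holds whenever each $\hat{\mathcal X}_k$ is either convex or such a product.

### D. Discussion of the hypotheses

The proof in [1] starts from the identity

$$
d^2(x,\hat{\mathcal X}_k)=d^2(x^{\mathrm R},\hat{\mathcal X}_k)+d^2(x^{\mathrm A},\hat{\mathcal X}_k). \tag{6}
$$

For a nonempty closed set, (6) holds for all $x$ exactly in the product case of Remark 1. It clearly holds for products. Conversely, applying it to $x=[v^{\mathrm R};w^{\mathrm A}]$ with $v,w\in\hat{\mathcal X}_k$ gives $x\in\hat{\mathcal X}_k$.

**Example 1 (The distance does not split).** Let $\hat{\mathcal X}_{k-1}=[0,1]$ and $\hat{\mathcal X}_k=\{(r,r):0\le r\le1\}$, where the second label is arriving. Both sets are convex and their shadow distance is at most $1$. At $x=(0,1)$, the left side of (6) is $1/2$ and the right side is $0$.

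The next example shows that (a)–(d) alone do not suffice. Thus [1, Theorem 1] is false if it is read without single-valued projections.

**Example 2 (The convention cannot be dropped).** Fix $\varepsilon>0$ and let

$$
\mathcal Z=\big(\mathbb R\times\{-1,1\}\big)\cup\{(r,\varepsilon r):|r|\le1/\varepsilon\},
$$

which consists of two horizontal lines joined by a segment of slope $\varepsilon$. For even $k$, take $\mathcal I_k=\{1\}$ and $\hat{\mathcal X}_k=\mathbb R$. For odd $k$, take $\mathcal I_k=\{1,2\}$, $\hat{\mathcal X}_k=\mathcal Z$, and $x_k^{\mathrm A}=0$. Let $\mathsf F_{k+1}$ send each point to one of its nearest points in $\hat{\mathcal X}_k$.

Then (a) and (d) hold with $\beta=1/\sqrt2$ and $\gamma=\beta/2$. Since $(0,0)\in\mathcal Z$, (c) holds with $H=0$.

To check (b), let $u=(u^1,u^2)$ be any point of $\mathcal Z$ nearest to $z=(r,t)$. If $u$ lies on a horizontal line, then $u^1=r$. Otherwise $u$ is interior to the segment, which forces $|t|<1$, $\|z-u\|\le1$, and $z-u\perp(1,\varepsilon)$. In that case $|r-u^1|=\varepsilon|t-u^2|\le\varepsilon$. Hence (b) holds with $B=\varepsilon$.

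Starting from $x_0=2+1/\varepsilon$, the first component never changes, and $x_k=(x_0,0)$ for every odd $k$. Therefore $\limsup_k e_k=1/\sqrt2$, while the radius $(B+H)/(1-\theta)=2\varepsilon$ can be made arbitrarily small.

## III. Application to Distributed Optimization: Open ADMM

### A. Set-up and assumptions

At time $k$, a set $\mathcal V_k$ of $n_k\ge2$ agents communicates over a connected undirected graph. Its edge set $\mathcal E_k$ contains both orientations of each link, and agent $i$ has degree $\eta_k^i$. The agents seek to minimize $\sum_{i\in\mathcal V_k}f_k^i(y)$ over $y\in\mathbb R^p$.

**Assumption 1.** Each $f_k^i$ is proper, lower semicontinuous, and convex, and has a minimizer $y_k^{i,\star}$. The set $\mathcal Y_k^\star$ of global minimizers is nonempty. All choices of minimizers satisfy

$$
\|y_k^\star-y_{k-1}^\star\|\le\sigma,\qquad \|y_k^{i,\star}-y_k^\star\|\le\omega.
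$$

Open ADMM [1] stores a block $x_k^{ij}\in\mathbb R^p$ for each $(i,j)\in\mathcal E_k$, so that $\mathcal I_k=\mathcal E_k\times\{1,\dots,p\}$. With parameters $\alpha\in(0,1)$ and $\rho>0$, its updates are

$$
x_k^{ij}=\begin{cases}(1-\alpha)x_{k-1}^{ij}+\alpha\,(2\rho y_{k-1}^j-x_{k-1}^{ji}), & (i,j)\in\mathcal E_{k-1},\\[2pt] \rho\,y_k^{i,\star}, & \text{otherwise},\end{cases}
$$

$$
y_k^i=\operatorname*{argmin}_y\Big\{f_k^i(y)+\tfrac{\rho\eta_k^i}{2}\|y\|^2-\Big\langle y,\sum_{j:(i,j)\in\mathcal E_k}x_k^{ij}\Big\rangle\Big\}.
$$

The first case of the state update defines $\mathsf F_k$.

### B. Convergence analysis

The analysis in [1] is carried out on the sets

$$
\mathcal S_k=\bigcup_{y^\star\in\mathcal Y_k^\star}\big\{x:\ x^{ij}+x^{ji}=2\rho y^\star\ \text{ for all }(i,j)\in\mathcal E_k\big\},
$$

which [1, Lemma 1] identifies with $\hat{\mathcal X}_k$. For these sets the comparison point can be written down explicitly.

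**Theorem 2.** *Let Assumption 1 hold, and let $0<\gamma<\beta\le1$. Suppose that Open ADMM satisfies (d), and satisfies (a) with $\mathcal S_{k-1}$ in place of $\hat{\mathcal X}_{k-1}$. Then $e_k=d(x_k,\mathcal S_k)/\sqrt{|\mathcal I_k|}$ obeys (3) with $\theta=\gamma/\beta$ and $C=\rho\max\{\sigma,\omega\}/\sqrt p$.*

*Proof.* Take $q\in\mathcal S_{k-1}$, with associated minimizer $y_{k-1}^\star$, and any $y_k^\star\in\mathcal Y_k^\star$. Set $u^{ij}=q^{ij}+\rho(y_k^\star-y_{k-1}^\star)$ on remaining edges and $u^{ij}=\rho y_k^\star$ on new edges. An edge and its reverse are of the same kind, so $u\in\mathcal S_k$. Each of the $|\mathcal I_k|/p$ blocks of $[q^{\mathrm R};x_k^{\mathrm A}]-u$ has norm at most $\rho\max\{\sigma,\omega\}$. Hence

$$
d(x_k,\mathcal S_k)\le\|\mathsf F_k(x_{k-1})-q\|+C\sqrt{|\mathcal I_k|}.
$$

Taking the infimum over $q$ and using (a) and (d) gives $e_k\le\theta e_{k-1}+C$, and (3) follows. ∎

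### C. Discussion of the target sets

Theorem 2 gives the radius $R=\rho(\sigma+\omega)/(1-\theta)$ of [1, Theorem 2], or a smaller one, for the sets $\mathcal S_k$. However, $\mathcal S_k$ can be strictly larger than $\hat{\mathcal X}_k$. The next example shows that the radius $R$ can fail for $\hat{\mathcal X}_k$. It also violates the bound $R\sqrt{n_k}/\rho$ on the normalized output error stated in [1, Theorem 3].

**Example 3 (Two agents with varying curvature).** Take two permanent agents joined by one link, with $p=\rho=1$, $\alpha=0.95$, and

$$
f_k^1(y)=\tfrac{L_k}{2}(y-1)^2,\qquad f_k^2(y)=\tfrac{L_k}{2}(y+1)^2.
$$

Let $L_k=1/19$ when $k$ is a perfect square and $L_k=19$ otherwise. Then $y_k^\star=0$, $\sigma=0$, $\omega=1$, and

$$
y_k^1=\frac{x_k^{12}+L_k}{L_k+1},\qquad y_k^2=\frac{x_k^{21}-L_k}{L_k+1}.
$$

With $\hat x_k=(-L_k,L_k)$, substitution gives

$$
\mathsf F_{k+1}(x)=\hat x_k+\begin{bmatrix}0.05&c_k\\ c_k&0.05\end{bmatrix}(x-\hat x_k),\qquad c_k=\alpha\,\frac{1-L_k}{1+L_k}=\pm0.855.
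$$

This is a contraction with constant $\gamma=0.905$. Thus $\hat{\mathcal X}_k=\{\hat x_k\}$, whereas $\mathcal S_k$ is the line $x^{12}+x^{21}=0$. That line is invariant, so (a) holds for both families of sets. Choosing $\beta=0.9955$ gives $\theta=10/11$ and $R=11$.

The iterates are bounded and the gaps between squares grow, so $x_k\to(-19,19)$ along the perfect squares. Along the same subsequence,

$$
\frac{d(x_k,\hat{\mathcal X}_k)}{\sqrt2}\to19-\frac1{19}>R,\qquad \frac{\|y_k\|}{\sqrt2}\to18>11\sqrt2=\frac{R\sqrt{n_k}}{\rho}.
$$

This is consistent with Theorem 1, whose constant $B$ must account for the movement of $\hat x_k$. That movement depends on the local gradients at the optimum, which $\sigma$ and $\omega$ alone do not control.

## IV. Conclusions

The convergence theorem for open paracontractive operators follows from one observation: a projection that weights the arriving components is an ordinary projection of a point with the same remaining components. This yields the radius $\max\{B,H\}/(1-\theta)$ for all closed convex sets of interest, while for arbitrary closed sets even the radius $(B+H)/(1-\theta)$ fails. For Open ADMM, the same comparison controls the distance from $\mathcal S_k$. A corrected bound on the agents' outputs is not established here and is left for future work.
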